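\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathsf d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{Supp}}

\title{Exact rates and the role of tempering for deep neural networks with heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heavy-tailed priors on overparametrised ReLU networks of Castillo and Egels (2025), with the likelihood raised to a power $\alpha>0$. For $\alpha<1$ we show that each of these priors attains the minimax rate over compositional classes with no logarithmic factor, and also adapts to the covering dimension of the inputs of every component. For the standard posterior, $\alpha=1$, we prove contraction at the square root of this rate. A loss of this size can occur: for Student weights and suitable scalings in their class, the standard posterior needs a radius of order $n^{-1/4}$, up to an arbitrarily small power of $n$, around a quadratic regression function. This disproves, in its stated generality, their conjecture that tempering can be dropped. For $\alpha>1$, every prior in the class gives an inconsistent posterior at every continuous regression function.
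\end{abstract}

\noindent\textbf{Keywords:} Bayesian deep neural networks, heavy-tailed priors, minimax adaptation, fractional posteriors, cold posteriors.

\section{Introduction}

Deep ReLU networks estimate compositions of smooth functions at rates governed by the dimensions of the components \citep{SH,KL}. A prior on the weights offers a way to reach these rates without knowing the structure of the regression function. Many constructions do so by drawing the architecture or the set of active weights at random \citep{PR,KK,LLPJ}.

Building on \citet{AC}, \citet{CE} showed that this step can be avoided. They fix one large network and give it independent heavy-tailed weights with small deterministic scalings. Their main theorem states that the fractional posterior, with likelihood power $\alpha<1$, contracts at the rate
\begin{equation}\label{oldrate}
\max_{0\le i\le q}\Big(\frac{\log^\gamma n}{n}\Big)^{\beta_i^*/(2\beta_i^*+t_i)},
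\end{equation}
where $\beta_i^*$ and $t_i$ are the effective smoothness and the number of arguments of the $i$th stage, and $\gamma>3$ depends on the prior. They reach $\alpha=1$ after adding a special prior on the noise variance, and conjecture that all their results hold at $\alpha=1$ without it.

Later work has reduced the logarithmic loss in related settings. \citet{ACE} and \citet{NWA} treat fractional posteriors of shallow networks, for smoothness at most two and at most one respectively. \citet{NL} obtain rates for least squares that depend on the covering dimension of the inputs of each component. All these rates contain logarithmic factors. \citet{OB} remove the logarithm for network least squares estimation of a univariate Lipschitz function.

We determine what happens for the priors of \citet{CE} on both sides of $\alpha=1$, and disprove the conjecture at $\alpha=1$.
\begin{itemize}
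\item For $\alpha<1$, the rate \eqref{oldrate} holds with $\gamma=0$ and with each $t_i$ replaced by a covering dimension $s_i\le t_i$ (Theorem \ref{t:exact}). The prior is unchanged.
\item For $\alpha=1$, the square root of this rate always holds (Theorem \ref{t:root}). For some priors in the class and a quadratic regression function, the exponent so obtained is sharp (Theorem \ref{t:counter}).
\item For $\alpha>1$, the posterior does not contract (Theorem \ref{t:cold}).
\end{itemize}

\emph{Outline of the paper.} Section \ref{s:set} describes the model and the priors. The results are stated in Section \ref{s:main}, discussed in Section \ref{s:disc} and proved in Section \ref{s:proofs}. The appendices contain a known risk bound and the network constructions.

\emph{Notation.} We write $\rho(x)=\max(x,0)$ and $T(x)=\operatorname{dist}(x,\Z)$. Distances in $\R^t$ are in $\ell^\infty$, and $\cN(E,r)$ is the least number of balls of radius $r$ covering $E$. If $k$ is the largest integer strictly below $\beta$, the $\mathcal C^\beta$ norm is the sum of the supremum norms of the derivatives of order at most $k$ and of the $(\beta-k)$-H\"older seminorms of those of order $k$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n$. All bounds are for $n$ large enough.

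\section{Bayesian deep neural networks}\label{s:set}

\subsection{Statistical framework}

The data $(X,Y)$ consist of $n$ independent pairs with
\[
Y_i=f_0(X_i)+\xi_i,
\]
where $X_i$ has law $P_X$ on $[0,1]^d$ and $\xi_i$ is standard normal and independent of $X_i$.

The class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ of \citet{SH} consists of the functions $g_q\circ\dots\circ g_0$, where $g_i$ maps $[a_i,b_i]^{d_i}$ to $[a_{i+1},b_{i+1}]^{d_{i+1}}$, with $|a_i|,|b_i|\le K$, $d_0=d$ and $d_{q+1}=1$. Each coordinate $g_{ij}$ depends on $t_i$ of its arguments and has $\mathcal C^{\beta_i}$ norm at most $K$. Let $E_{ij}\subset\R^{t_i}$ be the set of values taken by these $t_i$ arguments as $x$ ranges over $\supp P_X$. The following assumption is of the type used by \citet{NL}.

\begin{hyp}\label{h:class}
We have $f_0\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$, and for some $A>0$ and $s_i\in(0,t_i]$,
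\[
\cN(E_{ij},r)\le Ar^{-s_i}\qquad\text{for all $i,j$ and }0<r\le1.
\]
\end{hyp}

The covering condition holds with $s_i=t_i$ for every design. Set
\begin{equation}\label{rate}
\beta_i^*=\beta_i\prod_{k>i}(\beta_k\wedge1),\qquad
\eps_n=\max_{0\le i\le q}n^{-\beta_i^*/(2\beta_i^*+s_i)}.
\end{equation}

We use the metric $\dd$ and, for $0<\alpha<1$, the R\'enyi divergence $D_\alpha$, given by
\[
\dd(f,f_0)^2=\int\{(f-f_0)^2\wedge1\}\,dP_X,\qquad
D_\alpha(f,f_0)=\frac{-1}{1-\alpha}\log\int e^{-\alpha(1-\alpha)(f-f_0)^2/2}\,dP_X.
\]
The inequalities $-\log x\ge1-x$ and $1-e^{-x}\ge x/2$ on $[0,1]$ give $D_\alpha\ge\alpha\dd^2/4$. Let $\bar f=(-M_0)\vee(f\wedge M_0)$ with $M_0>\|f_0\|_\infty$. A pointwise comparison gives
\begin{equation}\label{clip}
\{(M_0-\|f_0\|_\infty)\wedge1\}\,\dd(f,f_0)\le\|\bar f-f_0\|_{L^2(P_X)}\le(2M_0\vee1)\,\dd(f,f_0).
\end{equation}
Thus rates in $\dd$ and rates in $L^2(P_X)$ after clipping are equivalent.

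\subsection{Heavy-tailed priors on deep ReLU networks}

Consider a fully connected ReLU network with $L$ hidden layers of width $W$ and an affine output. The \emph{standard architecture}, used in the main theorem of \citet{CE}, is
\[
L=\lceil\log^{1+\delta}n\rceil,\qquad W=\lceil\sqrt n\rceil,
\]
with $\delta>0$ fixed. We allow any sequences with $L\to\infty$, $L=n^{o(1)}$ and $\sqrt n\le W\le n$. Put
\[
p=2(1+\delta),\qquad\Lambda=\log^pn.
\]

Write $\theta_{uv}$ for the coefficient from neuron $v$ to a neuron $u$ of the next layer, and $f_\theta$ for the function computed. Neurons are indexed from $1$ in each layer. A bias is a coefficient from a constant neuron of index $0$. Under the prior $\Pi$, we have $\theta_{uv}=\sigma_{uv}\zeta_{uv}$, where the $\zeta_{uv}$ are independent with a density $h$ such that
\begin{itemize}
\item[(H1)] $h$ is even, positive, bounded, and decreasing on $[0,\infty)$;
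\item[(H2)] $\log(1/h(x))\lesssim1+\log^{1+\kappa}(1+x)$ for $x\ge0$, for some $\kappa\ge0$;
\item[(H3)] $\int_x^\infty h\lesssim1/x$ for $x\ge1$.
\end{itemize}
The scalings are deterministic and satisfy, if $u$ and $v$ have indices $i$ and $j$,
\begin{equation}\label{scal}
e^{-\Lambda}\le\sigma_{uv}\le\exp\{-\log^p(i\vee j)\}.
\end{equation}
We call such a prior \emph{admissible}. With the standard architecture, these are exactly the priors in the main theorem of \citet{CE}. They include the constant choice $\sigma_{uv}=e^{-\Lambda}$.

For $\alpha>0$, the $\alpha$-posterior is
\[
\Pi_\alpha[\cB\mid X,Y]=\frac1{Z_\alpha}\int_{\cB}e^{\alpha\ell_n(f)}\,d\Pi(f),\qquad
\ell_n(f)=\sum_{i=1}^n\Big\{\xi_i(f-f_0)(X_i)-\frac{(f-f_0)^2(X_i)}2\Big\},
\]
where $\ell_n$ is the log-likelihood ratio and $Z_\alpha$ is the normalising constant.

\section{Main results}\label{s:main}

\subsection{Exact adaptive rate for fractional posteriors}

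\begin{theorem}\label{t:exact}
Let $\Pi$ be admissible, let Assumption \ref{h:class} hold, and let $0<\alpha<1$. Then
\begin{equation}\label{risk}
E_{f_0}\int D_\alpha(f,f_0)\,d\Pi_\alpha(f\mid X,Y)\le\frac{C\eps_n^2}{1-\alpha},
\end{equation}
and $E_{f_0}\Pi_\alpha[D_\alpha(f,f_0)\ge M\eps_n^2\mid X,Y]\to0$ for $M$ large enough. Both statements are uniform over the pairs $(f_0,P_X)$ satisfying Assumption \ref{h:class} with given parameters. The bound \eqref{risk} also holds for any minimiser of $\KL(Q,\Pi_\alpha[\,\cdot\mid X,Y])$ over all product distributions $Q$ on the coefficients.
\end{theorem}

By \eqref{clip}, clipped posterior draws and their mean have $L^2(P_X)$ error $O(\eps_n)$. For $s_i=t_i$, this matches up to a constant the minimax lower bound of \citet[Theorem 3]{SH}. That bound holds when the design density is bounded above and below, $t_i\le\min(d_0,\dots,d_{i-1})$ for $i\ge1$, and $K$ is large. The rate does not involve $\delta$ or $\kappa$.

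For a single $\beta$-H\"older function on a support with covering numbers $O(r^{-s})$, the rate is $n^{-\beta/(2\beta+s)}$. In that setting \citet{CE} use width $n$ and lose an arbitrarily small power of $n$.

\subsection{Standard posteriors}

\begin{theorem}\label{t:root}
Let $\Pi$ be admissible and let Assumption \ref{h:class} hold. For $M$ large enough,
\[
E_{f_0}\Pi_1[\dd(f,f_0)\ge M\sqrt{\eps_n}\mid X,Y]\to0.
\]
\end{theorem}

\begin{theorem}\label{t:counter}
Let $P_X$ be uniform on $[0,1]^3$ and $f_0(x)=x_3(1-x_3)$. Take the standard architecture with any $\delta>0$, and let $h$ be a Student density with $\nu\ge1$ degrees of freedom. For every $a\in(1/4,1/2)$ there are scalings satisfying \eqref{scal} such that
\[
E_{f_0}\Pi_1[\dd(f,f_0)\le n^{-a}\mid X,Y]\to0.
\]
\end{theorem}

This $f_0$ satisfies Assumption \ref{h:class} with $\eps_n=n^{-\beta/(2\beta+1)}$ for every $\beta\ge1$. Under the prior of Theorem \ref{t:counter}, every fractional posterior therefore contracts at rate $n^{-c}$ for all $c<1/2$. Theorem \ref{t:root} gives all $c<1/4$ for the standard posterior, and Theorem \ref{t:counter} shows that no exponent above $1/4$ is valid for all admissible priors. In particular, the rate \eqref{oldrate} fails at $\alpha=1$, both in R\'enyi divergence and in clipped $L^2$ loss.

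\subsection{Cold posteriors}

\begin{theorem}\label{t:cold}
Let $\Pi$ be admissible, let $f_0$ be continuous, and suppose that the first marginal of $P_X$ has a bounded density. For each $\alpha>1$ there is $c_0>0$ such that
\[
E_{f_0}\Pi_\alpha[\dd(f,f_0)\le c_0\mid X,Y]\to0.
\]
\end{theorem}

The $\alpha$-posterior is the standard posterior computed with working noise variance $1/\alpha$. Overstating the variance by any fixed factor thus gives the rate $\eps_n$, while understating it by any fixed factor gives inconsistency.

\section{Discussion}\label{s:disc}

\subsection{Discussion: weights of typical size}

The logarithm in \eqref{oldrate} arises from placing each active weight in a short interval far in the tail of its prior. We store almost all the information about $f_0$ in the \emph{signs} of weights of typical size. A sign has probability $1/2$, whatever $h$ and the scaling are. Reading an $N\times N$ array of signs takes about $N$ atypical weights, so their logarithmic cost is negligible.

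The same arrays let the prior produce functions that resemble white noise. Adding such a function of small amplitude $\mu$ changes $\log Z_\alpha$ by roughly $n\mu^2\alpha(\alpha-1)/2+O(n\mu^4)$. This heuristic explains the three regimes. In Theorem \ref{t:counter}, the scalings make it very expensive to approximate $f_0$ accurately, and much cheaper to produce $f_0$ plus centred noise.

Several ingredients are classical. Storing a function in a square array with a small addressing circuit goes back to \citet{Lu}, and \citet{KL} store derivatives in a weight matrix in this way. Coding a H\"older function with boundedly many bits per cell is due to \citet{KT}. Our addressing uses residues modulo primes, as in \citet{FKS}, and private cells, as in \citet{CKRT}. The sawtooth constructions and the counting of linear pieces come from \citet{Te} and \citet{Ya}. Theorem \ref{t:root} uses the testing argument of \citet{Sc}, and Theorem \ref{t:counter} the second moment method of nonparametric testing \citep{IS}. That rough functions can mislead a standard posterior, despite prior mass near the truth, was shown by \citet{BSW}.

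\subsection{Further work and open questions}

The scalings in Theorem \ref{t:counter} are chosen for the purpose. For constant scalings, and for equality in the upper bound of \eqref{scal}, we do not know whether the rate of Theorem \ref{t:root} can be improved. Theorem \ref{t:counter} shows that a proof of \eqref{oldrate} at $\alpha=1$ for these priors must use more than (H1)--(H3) and \eqref{scal}. Our negative results concern posterior draws and make no claim about posterior means. Our variational statement concerns the full mean-field family, which is larger than the location-scale family of \citet{CE}.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Approximation by circuits with tables}

A \emph{circuit} is a ReLU network, depending on $n$, of depth $O(1)$ and with coefficients bounded by $e^{O(\Lambda)}$. It may contain tables. A \emph{table} in hidden layer $l\ge2$ consists of a set of column neurons in layer $l-1$ and a set of row neurons in layer $l$. The weights from its columns to its rows are its \emph{entries} and are left unspecified. There is at most one table per layer, and no neuron belongs to two tables.

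The \emph{size} of a circuit is its number of neurons plus its number of nonzero specified coefficients. Entries are not counted. We write $F_\omega$ for the function computed when the vector of entries is $\omega$, and call $\omega$ \emph{regular} if all its coordinates have modulus in $[e^{-2\Lambda},e^\Lambda]$.

Values can be copied across a layer through $x=\rho(x)-\rho(-x)$. By inserting copying layers, circuits can be combined in series or in parallel so that their sizes add up to a constant factor, provided the total depth stays bounded. A bounded number of tables can be kept apart in the same way. The next two results are proved in Appendix \ref{a:proofs}.

\begin{lemma}\label{l:embed}
Let $\Pi$ be admissible and $\eta>0$. Consider a circuit with $d$ inputs, one output and size $S\le\sqrt n$. Its entries $\omega$ can be identified with distinct coordinates of $\theta$ so that the following holds. There is a product event $\cA$ on the other coordinates, with $\Pi(\cA)\ge e^{-Sn^\eta}$, such that on $\cA$, for regular $\omega$,
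\[
|f_\theta(x)-F_\omega(x)|\le\frac{1+|F_\omega(x)|}n\qquad\text{for all }x\in[0,1]^d.
\]
\end{lemma}

Under $\Pi$, the entries are independent of $\cA$. Their signs are independent, uniform, and independent of their moduli. There are at most $n$ entries, so by (H1), (H3) and \eqref{scal}, $\omega$ is regular with probability $1-O(ne^{-\Lambda})\ge1/2$.

\begin{proposition}\label{p:comp}
Fix $t\ge1$, $\beta,s,K_0,c>0$ and $0<\eta\le c$, and let $r=n^{-c}$. Let $g$ have $\mathcal C^\beta(\R^t)$ norm at most $K_0$. Let $E\subset[-K_0,K_0]^t$ satisfy $\cN(E,u)\le K_0u^{-s}$ for $r\le u\le1$. There are a circuit of size $O(r^{-s/2}n^{(t+1)\eta})$ and a prescription of the signs of $O(r^{-s})$ entries such that
\[
\sup_E|F_\omega-g|\lesssim r^\beta
\]
for all regular $\omega$ with these signs. The constants are uniform in $g$ and $E$.
\end{proposition}

\subsection{Proof of Theorem \ref{t:exact}}

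We first show that there is a product event $\cA_0$ with
\begin{equation}\label{mass}
\Pi(\cA_0)\ge e^{-Cn\eps_n^2},\qquad
\sup_{\supp P_X}|f_\theta-f_0|\le C\eps_n\quad\text{on }\cA_0.
\end{equation}
By Whitney's theorem \citep[Chapter VI, Theorem 4]{St}, each $g_{ij}$ extends from its cube to $\R^{t_i}$ with $\mathcal C^{\beta_i}$ norm at most $C(\beta_i,t_i)K$. Put
\[
\pi_i=\prod_{k>i}(\beta_k\wedge1),\qquad r_i=\eps_n^{1/\beta_i^*}.
\]
Each $r_i$ is a fixed negative power of $n$, and $r_i^{-s_i}\le n\eps_n^2$ by \eqref{rate}.

We construct inductively a circuit approximating $g_i\circ\dots\circ g_0$ on $\supp P_X$ with error $e_i\lesssim\eps_n^{1/\pi_i}$, starting from $e_{-1}=0$. For $i\ge1$ we have $\pi_{i-1}=(\beta_i\wedge1)\pi_i\le\beta_i^*$, hence $e_{i-1}\lesssim r_i$. The computed arguments of $g_{ij}$ therefore lie in the $Cr_i$-neighbourhood of $E_{ij}$. This set has covering numbers $O(u^{-s_i})$ for $r_i\le u\le1$. Applying Proposition \ref{p:comp} on it, with $r=r_i$, gives
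\[
e_i\lesssim r_i^{\beta_i}+e_{i-1}^{\beta_i\wedge1}\lesssim\eps_n^{1/\pi_i}.
\]

The final circuit has error $O(\eps_n)$ once $O(n\eps_n^2)$ signs are prescribed. Write $n\eps_n^2=n^\chi$, where $0<\chi<1$. The size is $S\lesssim n^{\chi/2+(\max_it_i+1)\eta}$, so $Sn^\eta\le\min(\sqrt n,n^\chi)$ for $\eta$ small enough. Let $\cA_0$ be the event that $\cA$ of Lemma \ref{l:embed} holds and that $\omega$ is regular with the prescribed signs. Its probability is at least $e^{-Sn^\eta}2^{-1-Cn\eps_n^2}$. This proves \eqref{mass}.

The distribution $Q_0=\Pi(\cdot\mid\cA_0)$ is a product and has $\KL(Q_0,\Pi)\le Cn\eps_n^2$. Lemma \ref{l:AR} gives \eqref{risk} and its variational version.

Next let $\bar u=\int(f-f_0)\,dQ_0$, so that $|\bar u|\le C\eps_n$ on $\supp P_X$. For $\alpha\le1$, Jensen's inequality gives $\log Z_\alpha\ge\alpha\sum_i\xi_i\bar u(X_i)-Cn\eps_n^2$. By Chebyshev's inequality,
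\begin{equation}\label{denom}
P_{f_0}\big(Z_\alpha<e^{-C'n\eps_n^2}\big)\lesssim(n\eps_n^2)^{-1}\to0.
\end{equation}
Since $E_{f_0}e^{\alpha\ell_n(f)}=e^{-(1-\alpha)nD_\alpha(f,f_0)}$, the expected posterior mass of $\{D_\alpha\ge M\eps_n^2\}$ is at most $o(1)+\exp\{(C'-(1-\alpha)M)n\eps_n^2\}$. All the constants are uniform over the class. \qed

\subsection{Proof of Theorem \ref{t:root}}

Let $V_i=\exp\{-(Y_i-f_0(X_i))^2/2\}\in[0,1]$. If the regression function is $f$, then
\[
E_fV_i=2^{-1/2}\int e^{-(f-f_0)^2/4}\,dP_X\le2^{-1/2}-\dd(f,f_0)^2/8,
\]
and $E_{f_0}V_i=2^{-1/2}$. Consider the test that rejects $f_0$ when $n^{-1}\sum_iV_i\le2^{-1/2}-M^2\eps_n/16$. By Hoeffding's inequality, its error probability is at most $e^{-M^4n\eps_n^2/128}$, both at $f_0$ and at every $f$ with $\dd(f,f_0)\ge M\sqrt{\eps_n}$. By \eqref{denom} and Fubini's theorem, the expected posterior mass of these $f$ is at most
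\[
o(1)+(1+e^{C'n\eps_n^2})\,e^{-M^4n\eps_n^2/128},
\]
which tends to zero for large $M$. \qed

\subsection{Proof of Theorem \ref{t:counter}}

Fix $b\in(1/4,a)$ and an integer $B\ge2$ such that $b\log(B+2)/\log B<a$. Set
\[
k=\Big\lceil\frac{b\log n}{2\log B}\Big\rceil,\qquad m=\lceil16\log_2n\rceil,\qquad
D=\Big\lfloor\frac{\sqrt n}{\log^2n}\Big\rfloor,\qquad i_0=B+5.
\]
We will use repeatedly that $L\log n=o(\Lambda)$.

\medskip\noindent\emph{Step 1: a reference network.}
For $i_0<i,j\le W$, place the neurons
\[
y_j=\rho(w_jx_1+v_j),\qquad z_i=\rho\Big(w_i'x_2+v_i'+n^{-7}\sum_j\omega_{ij}y_j\Big)
\]
in layers 1 and 2 respectively. All other neurons used below have indices at most $i_0$. One of them copies $x_2$ across layer 1. Layer 3 contains the neuron
\[
G=\rho\Big(\frac14+\frac1{4n^5}\sum_ic_iz_i\Big).
\]
Call $w_j,v_j,w_i',v_i',c_i,\omega_{ij}$ the \emph{free variables}, and suppose that they are bounded by $n^2$. Then
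\begin{equation}\label{freebound}
\Big|n^{-7}\sum_j\omega_{ij}y_j\Big|\le n^{-2},\qquad\Big|\sum_ic_iz_i\Big|\le n^5.
\end{equation}
So $G\in[0,1/2]$, and the ReLU defining $G$ acts as the identity.

Copy $G$ to one neuron of layer 4. Use $m$ layers of two neurons to iterate $u\mapsto T(2u)$, obtaining $U=T(2^mG)$. Up to this point carry $x_3$ by one neuron per layer. From this point carry $U$ by one neuron per layer for as long as it is needed.

By \eqref{parab} in Appendix \ref{a:relu},
\[
f_0(x)=S+B^{-2k}V(1-V),\qquad S=\sum_{j<k}B^{-2j}I_B(T(B^jx_3)),\quad V=T(B^kx_3).
\]
One layer of two neurons computes $T(x_3)$. As explained after \eqref{parab}, $k$ further layers of at most $B+1$ neurons compute $S$ and $V$. One more layer holds $S$, $V$ and $\rho(V-U)$. The nonnegative function
\[
f^\circ=S+B^{-2k}\min(V,U)
\]
is a linear combination of these. Store it in one neuron and copy it to the output by a chain of weights equal to one.

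There are three kinds of coefficients in this network: those given by free variables, $O(L)$ nonzero \emph{fixed} coefficients of size $O(1)$, and the remaining \emph{null} coefficients. The error
\[
u^\circ=f^\circ-f_0=B^{-2k}\{\min(V,U)-V(1-V)\}
\]
satisfies $|u^\circ|\le n^{-b}$. For given $V$, it has mean zero if $U$ is uniform on $[0,1/2]$.

\medskip\noindent\emph{Step 2: the scalings.}
Let $\sigma_*=\exp(-\log^pW)$ and $\lambda_*=4n^{12}\sigma_*^3$. Since $\log(1/\sigma_*)=(2^{-p}+o(1))\Lambda$ and $p>2$, we have $\lambda_*\ge e^{-3\Lambda/4}$. Choose the scalings as follows:
\begin{center}
\begin{tabular}{ll}
coefficient & scaling\\\hline
positions of $w_j,v_j,\omega_{ij},c_i$ & $\sigma_*$\\
positions of $w_i',v_i'$ & $n^7\sigma_*^2$\\
bias of $G$ & $\lambda_*$\\
other fixed coefficients & $\exp(-\log^pi_0)$\\
null coefficients & $e^{-\Lambda}$
\end{tabular}
\end{center}
They satisfy \eqref{scal} for large $n$. Apply the rescaling \eqref{rescale}, with $\lambda_u=\sigma_*$ for the $y_j$, $\lambda_u=n^7\sigma_*^2$ for the $z_i$, $\lambda_u=\lambda_*$ for the neuron $G$ of layer 3, and $\lambda_u=1$ otherwise. At the free positions, the rescaled coefficients $\bar\theta$ are then exactly those of Step 1, with the corresponding $\zeta$'s as free variables.

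\medskip\noindent\emph{Step 3: accurate networks have small prior mass.}
Let $\cB=\{\dd(f,f_0)\le n^{-a}\}$. We claim that
\begin{equation}\label{smallball}
\Pi(\cB)\le\exp\{-7\nu\Lambda/8+o(\Lambda)\}.
\end{equation}
For arbitrary $\theta$, let $f^\flat$ be obtained by setting to zero the coefficients at the null positions. Fix $x_1,x_2$ and view $f^\flat$ as a function of $x_3$. The neurons that can depend on $x_3$ form a chain of single neurons, then $k+2$ layers of at most $B+1$ neurons, then another chain. A chain computes a monotone function with at most three linear pieces, so it multiplies the number of pieces by at most three. Each of the other layers multiplies it by at most $B+2$. Hence $f^\flat$ has at most $P=9(B+2)^{k+2}$ pieces, and $P^2=o(n^a)$ by the choice of $B$.

Split $[0,1]$ into $2P$ equal intervals. On at least $P$ of them, $f^\flat-f_0$ is a monic quadratic in $x_3$. A monic quadratic has modulus below $r^2$ only within distance $r$ of one of its two complex roots, hence on a real set of length at most $4r$. With $r=1/(16P)$, we get $|f^\flat-f_0|\ge(16P)^{-2}$ on a set of length at least $1/4$. Therefore
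\[
\dd(f^\flat,f_0)\ge\tfrac12(16P)^{-2}\ge2n^{-a},
\]
and $f_\theta\in\cB$ implies $\|f_\theta-f^\flat\|_\infty>1/n$.

There are at most $N_{\rm path}=(W+1)^{L+1}=e^{o(\Lambda)}$ paths from an input or a constant neuron to the output. By Lemma \ref{l:pert}(ii), on $\cB$ some path through a null position has $\prod|\theta_{uv}|>1/(nN_{\rm path})$. Let $\nu'=7\nu/8$, so that $E|\zeta|^{\nu'}<\infty$. All scalings are at most one. Markov's inequality and a union bound give
\[
\Pi(\cB)\le N_{\rm path}(nN_{\rm path})^{\nu'}e^{-\nu'\Lambda}\big(1\vee E|\zeta|^{\nu'}\big)^{L+1},
\]
which is \eqref{smallball}.

\medskip\noindent\emph{Step 4: the reference networks have larger mass.}
For a large constant $C_1$, let $\cA$ be the following event.
\begin{enumerate}
\item[(a)] At each fixed position, $\bar\theta$ is within $n^{-C_1}$ of its reference value.
\item[(b)] At each free or null position, $|\zeta|\le n^2$.
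\item[(c)] For each $0\le r<D$ there are indices $j(r)$ and $i(r)$ such that $w_{j(r)},w'_{i(r)},c_{i(r)}\in[1,2]$ and
\[
-\frac{v_{j(r)}}{w_{j(r)}},\ -\frac{v'_{i(r)}}{w'_{i(r)}}\in\Big[\frac{r-2/3}D,\frac{r-1/3}D\Big].
\]
We take the smallest such indices.
\end{enumerate}
Condition (b) fails with probability $O(L/n)$. Each index meets a given requirement in (c) with probability at least $c/D$, so (c) fails with probability at most $2De^{-c(W-i_0)/D}\to0$.

The constraints in (a) are independent of each other and of (b) and (c). Each has probability $\gtrsim n^{-C_1}$, except the one on the weight copying $G$ to layer 4. That constraint places $\zeta$ in an interval of length $\asymp n^{-C_1}/\lambda_*$ at distance $\asymp1/\lambda_*$ from zero. As $h(x)\asymp(1+|x|)^{-1-\nu}$, it has probability $\gtrsim n^{-C_1}\lambda_*^\nu$. Thus
\begin{equation}\label{bigmass}
\Pi(\cA)\ge\exp\{-3\nu\Lambda/4-o(\Lambda)\}.
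\end{equation}

On $\cA$, the rescaled null coefficients are at most $n^2e^{-\Lambda/4}$ in modulus. So each layer of $\bar\theta$ differs from the reference layer by $O(n^{-C_1})$ in the norm of Lemma \ref{l:pert}. The reference network has three layers of norm $n^{O(1)}$, then $O(\log n)$ layers of norm $O(1)$, then layers of norm one. The product of these norms is $n^{O(1)}$, with an exponent not depending on $C_1$. For $C_1$ large, Lemma \ref{l:pert}(i) gives
\begin{equation}\label{close}
\|f_\theta-f^\circ\|_\infty\le n^{-2}\qquad\text{on }\cA.
\end{equation}

\medskip\noindent\emph{Step 5: the data do not detect the error $u^\circ$.}
Let $Q=\Pi(\cdot\mid\cA)$ and $Z=\int e^{\ell_n(f)}\,dQ(f)$, so that $E_{f_0}Z=1$. Let $u,u'$ be independent copies of $f_\theta-f_0$ under $Q$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([0,1]^3)$. We have $|u|,|u'|\le2n^{-b}$ and $n^{1-4b}\to0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then \eqref{close},
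\begin{equation}\label{second}
E_{f_0}Z^2=E_{Q\otimes Q}\Big(\int e^{uu'}dx\Big)^n\le(1+o(1))\,E_{Q\otimes Q}\,e^{n\langle u^\circ,u'\rangle}.
\end{equation}

Fix $u'$. For $0\le r,s<D$, let $\Delta_{rs}$ be the integral of $u^\circ u'$ over the cell
\[
\Big[\frac rD,\frac{r+1}D\Big]\times\Big[\frac sD,\frac{s+1}D\Big]\times[0,1].
\]
Then $|\Delta_{rs}|\le2n^{-2b}D^{-2}$. Put $\omega[r,s]=\omega_{i(s)j(r)}$. These are distinct variables, because the intervals in (c) are disjoint. Given all other variables, under $Q$ they are independent, with density proportional to $h$ on $[-n^2,n^2]$. By (c) and \eqref{freebound}, two facts hold on the cell $(r,s)$.
\begin{itemize}
\item We have $y_{j(r')}=0$ for $r'\ge r+2$ and $z_{i(s')}=0$ for $s'\ge s+2$. So $\Delta_{rs}$ does not depend on $\omega[r',s']$ in either case.
\item We have $y_{j(r)}\ge1/(3D)$ and $z_{i(s)}>0$. So $2^mG(x)$ is affine in $\omega[r,s]$, with slope at least $n^{16}(4n^5)^{-1}n^{-7}(3D)^{-1}\ge n^3$.
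\end{itemize}
Condition on everything except $\omega[r,s]$. By the second fact, $2^mG(x)$ has a unimodal density bounded by $O(n^{-3})$. The density of its fractional part is a Riemann sum of this density. It therefore differs from one by at most the total variation of the density, which is $O(n^{-3})$. By Step 1, the conditional mean of $\Delta_{rs}$ is $O(n^{-3}D^{-2})$.

Divide the cells into four classes according to the parities of $r$ and $s$. For one class, condition on all variables other than its $\omega[r,s]$, and reveal these in lexicographic order. By the first fact, the $\Delta_{rs}$ of the class are adapted to this filtration. Hoeffding's lemma, applied successively, gives
\[
E_Q\exp\Big(4n\sum_{\text{class}}\Delta_{rs}\Big)\le\exp\big\{O(n^{-2})+O(n^{2-4b}D^{-2})\big\}=1+o(1),
\]
uniformly in $u'$, because $n^{2-4b}D^{-2}\lesssim n^{1-4b}\log^4n$. H\"older's inequality over the four classes and \eqref{second} give $E_{f_0}Z^2\le1+o(1)$. Hence $Z\to1$ in probability.

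Finally, $Z_1\ge\Pi(\cA)Z$. By Fubini's theorem, \eqref{smallball} and \eqref{bigmass},
\[
E_{f_0}\Pi_1[\cB\mid X,Y]\le P_{f_0}(Z<1/2)+\frac{2\Pi(\cB)}{\Pi(\cA)}\le o(1)+2e^{-\nu\Lambda/8+o(\Lambda)}\to0.\qed
\]

\subsection{Proof of Theorem \ref{t:cold}}

\emph{The denominator.} Let $N=\lfloor c\sqrt n\rfloor$ with $c$ small. Give $x$ the address $(j,j')\in\{0,\dots,N\}^2$, where $j$ is the integer nearest to $Nx_1$ and $j'$ is the integer nearest to $N(Nx_1-j+1/2)$. Each address has $P_X$-probability $O(1/n)$. By Lemma \ref{l:arith}(ii), a circuit of size $O(n^{1/4})$ computes the address outside a set of probability $O(n^{-2})$. With probability tending to one, no $X_i$ falls in this set.

Fix $\mu,\gamma\in(0,1)$, to be chosen, and a ReLU network $g$, not depending on $n$, with $\|g-f_0\|_\infty\le\gamma$. Let $\epsilon(x)$ be the sign of the entry at the address of $x$ in a table with $N+1$ rows and columns. By Lemma \ref{l:table}, a circuit computes $g+\mu\epsilon$ off the exceptional set. Its size is at most $\sqrt n$ if $c$ is a small enough absolute constant.

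Apply Lemma \ref{l:embed} with $\eta=1/4$. On $\cA$, for regular $\omega$, we have $|f_\theta-f_0-\mu\epsilon|\le2\gamma$ at all design points. Hence
\[
\ell_n(f_\theta)\ge\mu\sum_i\xi_i\epsilon(X_i)-\frac{n\mu^2}2-2\gamma\sum_i(|\xi_i|+2).
\]
Let $m_e$ be the number of design points with address $e$, and $U_e$ the sum of their $\xi_i$. Averaging over the signs gives
\begin{equation}\label{cold}
\log Z_\alpha\ge\sum_e\log\cosh(\alpha\mu U_e)-\frac{\alpha n\mu^2}2-2\alpha\gamma\sum_i(|\xi_i|+2)-n^{3/4}-\log2.
\end{equation}

The number of pairs of design points sharing an address has mean $O(n)$ and variance $O(n)$. So $\sum_em_e^2\le Cn$ with probability tending to one, where $C$ does not depend on $\mu$ or $\gamma$. Since $\log\cosh x\ge x^2/2-x^4/12$, the first sum in \eqref{cold} then has conditional mean, given the design, at least
\[
\frac{\alpha^2\mu^2n}2-\frac{C\alpha^4\mu^4n}4.
\]
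Its conditional variance is at most $\alpha^2\mu^2n$, because the $U_e$ are independent and $0\le\log\cosh x\le|x|$. As $\alpha^2>\alpha$, taking first $\mu$ and then $\gamma$ small gives $c_1>0$ such that $Z_\alpha\ge e^{4c_1n}$ with probability tending to one.

\emph{The numerator.} Let $\cB=\{\dd(f,f_0)\le c_0\}$. For $M\ge1$ and every $f$,
\[
\ell_n(f)\le\frac12\sum_i\xi_i^2\mathbf 1\{|\xi_i|>M\}+M^2\sum_i\big(|f-f_0|(X_i)\wedge1\big).
\]
Choose $M$ so that the first term is at most $c_1n/\alpha$ with probability tending to one. For $f\in\cB$, convexity and the Cauchy--Schwarz inequality give
\[
\int e^{\alpha M^2(|f-f_0|\wedge1)}\,dP_X\le1+e^{\alpha M^2}c_0\le e^{c_1}
\]
if $c_0$ is small. By Markov's inequality, $\int_{\cB}e^{\alpha\ell_n}d\Pi\le e^{3c_1n}$ with probability tending to one. Dividing by $Z_\alpha$ completes the proof. \qed

\appendix

\section{A risk bound for tempered posteriors}

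The following is Theorem 2.6 of \citet{AR}, specialised to Gaussian regression. Taking for $\mathcal S$ the set of all distributions covers the fractional posterior itself.

\begin{lemma}\label{l:AR}
Let $0<\alpha<1$ and let $\hat Q$ minimise $\KL(Q,\Pi_\alpha[\,\cdot\mid X,Y])$ over a set $\mathcal S$ of distributions. For every $Q\in\mathcal S$,
\[
E_{f_0}\int D_\alpha(f,f_0)\,d\hat Q\le\frac\alpha{2(1-\alpha)}\int\|f-f_0\|_{L^2(P_X)}^2\,dQ+\frac{\KL(Q,\Pi)}{n(1-\alpha)}.
\]
\end{lemma}

\section{Additional properties of ReLU networks}\label{a:relu}

Give each neuron a scale $\lambda_u>0$, equal to one for the inputs, the constant neurons and the output. By positive homogeneity of $\rho$,
\begin{equation}\label{rescale}
f_{\bar\theta}=f_\theta,\qquad\text{where }\bar\theta_{uv}=\theta_{uv}\lambda_v/\lambda_u.
\end{equation}
The \emph{norm} of a layer is $\max_u\sum_v|\theta_{uv}|$, the bias being included in the sum.

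\begin{lemma}\label{l:pert}
(i) Consider two networks with the same architecture. Suppose that their $l$th layers have norms at most $a_l$, with $a_l\ge1$, and differ by at most $\gamma_l$ in norm. Their outputs at inputs $x$ and $x'$ differ by at most
\[
\Big(\prod_la_l\Big)\Big\{|x-x'|_\infty+(1\vee|x'|_\infty)\sum_l\gamma_l\Big\}.
\]
(ii) Setting some coefficients to zero changes $f_\theta$ on $[0,1]^d$ by at most the sum of the products $\prod|\theta_{uv}|$ along the paths that lead from an input or a constant neuron to the output and use one of those coefficients.
\end{lemma}

\begin{proof}
(i) The activations of the second network in layer $l$ are bounded by $(1\vee|x'|_\infty)a_1\cdots a_l$. The differences therefore satisfy $e_l\le a_le_{l-1}+\gamma_l(1\vee|x'|_\infty)a_1\cdots a_{l-1}$.

(ii) Let $P_u$ be the sum of the products over all paths ending at $u$, and $P_u^\flat$ the sum over those avoiding the removed coefficients. By induction on the layer, the modified activation at $u$ has modulus at most $P_u^\flat$, and differs from the original one by at most
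\[
\sum_v|\theta_{uv}|(P_v-P_v^\flat)+\sum_{v:\ \theta_{uv}\text{ removed}}|\theta_{uv}|P_v^\flat=P_u-P_u^\flat.\qedhere
\]
\end{proof}

Let $\Phi=T(1-T)$, so that $\Phi(x)=x(1-x)$ on $[0,1]$. For an integer $B\ge2$, let $I_B$ interpolate $\Phi$ linearly between the multiples of $1/B$. Then $T(Bx)=T(BT(x))$ and $\Phi(x)=I_B(T(x))+B^{-2}\Phi(Bx)$. Iterating,
\begin{equation}\label{parab}
\Phi(x)=\sum_{j=0}^{k-1}B^{-2j}I_B(T(B^jx))+B^{-2k}\Phi(B^kx).
\end{equation}
On $[0,1/2]$, both $T(Bu)$ and $I_B(u)$ are linear combinations of the $B$ functions $\rho(u-i/(2B))$, $0\le i<B$. One layer of $B+1$ neurons thus passes from $T(B^jx)$ to $T(B^{j+1}x)$ and updates the partial sum in \eqref{parab}.

\begin{lemma}\label{l:arith}
Fix $C_0,\eta>0$. There are circuits without tables, of size $O(n^\eta)$, which compute the following on inputs bounded by $n^{C_0}$:
\begin{enumerate}
\item[(i)] $T(x)$ exactly;
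\item[(ii)] a value $R(x)\in[-1/2,1/2]$ such that $x-R(x)$ is the integer nearest to $x$ whenever $T(x)\le1/2-n^{-C_0}$;
\item[(iii)] the product of a fixed number of inputs, with error at most $n^{-C_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $B=\lceil n^\eta\rceil$ and a large constant $k$. For (i), apply $u\mapsto T(Bu)$ to $|x|/B^k$ a total of $k$ times.

For (ii), let $U(x)=T(x+1/4)-1/4$. This function has period one, has the sign of $x$ on $(-1/2,1/2)$, and satisfies $|U|=\min(T,1/2-T)$. So $R=\max\{-T,\min(T,n^{C_0}U)\}$ has the required properties.

For (iii), formula \eqref{parab} computes squares on $[0,1]$ with error at most $B^{-2k}$. Rescale, use $4xy=|x+y|^2-|x-y|^2$, and iterate with $k$ large enough.
\end{proof}

\begin{lemma}\label{l:table}
There is a circuit of size $O(mN)$ with two inputs, $m$ outputs that always lie in $[0,1]$, and one table $(\omega_{(i,j'),j})$, where $1\le i\le m$ and $0\le j,j'\le N$. For regular $\omega$, its $i$th output at $(j,j')\in\{0,\dots,N\}^2$ is $\mathbf 1\{\omega_{(i,j'),j}>0\}$.
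\end{lemma}

\begin{proof}
On input $(x,x')$, take the columns $y_j=\rho(1-|x-j|)$ and the rows $z_{i,j'}=\rho(\sum_j\omega_{(i,j'),j}\,y_j)$. The $i$th output is $\sum_{j'}\rho\{\min(1,e^{2\Lambda}z_{i,j'})-|x'-j'|\}$.
\end{proof}

\begin{lemma}\label{l:memory}
Fix $C_0,\eta>0$, and let $\cK$ be a nonempty set of integers in $[1,n^{C_0}]$. There is a circuit of size $O(m|\cK|^{1/2}n^\eta)$, with one input and $m$ outputs that always lie in $[-1,1]$, with the following property. Suppose that values $b_{x,i}\in\{-1,1\}$ are given for $M$ pairs $(x,i)\in\cK\times\{1,\dots,m\}$. One can prescribe the signs of $O(M)$ entries so that, for all regular $\omega$ with these signs, the $i$th output at $x$ is $b_{x,i}$ for each of the pairs.
\end{lemma}

\begin{proof}
Let $N=\lceil|\cK|^{1/2}n^\eta\rceil$. Two primes $P,P'\in[N,2N]$ give $x$ the address
\[
\big(PT(x/P),\,P'T(x/P')\big)\in\{0,\dots,N\}^2.
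\]
If distinct $x,x'\in\cK$ have the same address, both primes divide $x^2-x'^2$. This nonzero integer has at most $2C_0/\eta$ prime factors of size at least $N$. By Chebyshev's estimate, $[N,2N]$ contains $\gtrsim N/\log N$ primes. For independent uniformly drawn primes, a given $x$ thus shares its address with another element of $\cK$ with probability $O(|\cK|N^{-2}\log^2N)\le n^{-\eta}$.

Draw $\lceil C_0/\eta\rceil+1$ pairs of primes independently. By a union bound, there is a choice for which every $x\in\cK$ has an unshared address under at least one pair. Designate one such pair for each $x$.

For each pair of primes, compute the address by Lemma \ref{l:arith}(i) and feed it to a separate circuit from Lemma \ref{l:table}. Let $\Sigma_i$ be the sum of their $i$th outputs, and return $2\min(1,\Sigma_i)-1$. When $b_{x,i}=1$, prescribe a positive sign for the entry read by $(x,i)$ in the designated table. No other $(x',i')$ reads this entry. Prescribe a negative sign for every other entry read by the $M$ given pairs.
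\end{proof}

\section{Additional proofs}\label{a:proofs}

\subsection{Proof of Lemma \ref{l:embed}}

Let the circuit have $L_0$ hidden layers. Place it in the first $L_0$ layers of the network, which is possible since $S\le W$. Put $\rho(F_\omega)$ and $\rho(-F_\omega)$ in layer $L_0+1$, copy them up to layer $L$, and output their difference. Set all unused coefficients to zero and call the resulting vector $\theta^*$.

Let $\Gamma=e^{C_1\Lambda}$ with $C_1$ large. For $l\le L_0+1$, give the neurons of layer $l$ the scale $\Gamma^{2l}$, with one exception: both the rows and the columns of a table in layer $l$ get the scale $\Gamma^{2l-1}$. For $L_0+1\le l\le L+1$, use the scale
\[
\Gamma^{2(L_0+1)(L+1-l)/(L-L_0)}.
\]
The ratio $\lambda_v/\lambda_u$ in \eqref{rescale} equals one for table entries. It is at most $1/\Gamma$ for all other coefficients of the first $L_0+1$ layers. In later layers it is at most $\Gamma^{2(L_0+1)/(L-L_0)}=e^{o(\Lambda)}$, since $L\to\infty$.

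Put $\tau=\exp\{-(\eta/3)^p\Lambda/2\}$ and define
\[
\cA=\big\{|\theta_{uv}-\theta^*_{uv}\lambda_u/\lambda_v|\le\tau\ \text{ for all coefficients other than entries}\big\}.
\]

\emph{Accuracy.} Suppose that $\cA$ holds and $\omega$ is regular. The first $L_0+1$ layers of $\bar\theta$ and $\theta^*$ differ in norm by at most $(W+1)/\Gamma$. Their norms are at most $e^{C_2\Lambda}$, with $C_2$ not depending on $C_1$. By Lemma \ref{l:pert}(i), the activations in layer $L_0+1$ differ by at most $n^{-2}$ if $C_1$ is large.

The later layers differ by at most $(W+1)\tau e^{o(\Lambda)}\le n^{-3}$. In $\theta^*$ they have norm one, except the output layer, which has norm two. Applying Lemma \ref{l:pert}(i) to these layers bounds the final error by
\[
3\big\{n^{-2}+(1\vee|F_\omega(x)|)Ln^{-3}\big\}\le(1+|F_\omega(x)|)/n.
\]

\emph{Probability.} A coefficient with $\theta^*_{uv}=0$ and indices $i\vee j>n^{\eta/3}$ has $\sigma_{uv}\le\tau^2$ by \eqref{scal}. By (H3), it violates its constraint with probability $O(\tau)$. There are at most $n^3$ of these constraints, so they hold together with probability tending to one.

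There remain $O(S+Ln^{2\eta/3})$ constraints. Each asks for an interval of length $2\tau$ whose centre has modulus at most $e^{O(\Lambda)}$. By (H1), (H2) and $e^{-\Lambda}\le\sigma_{uv}\le1$, each has probability at least
\[
2\tau\,h(e^{C\Lambda})\ge\exp(-C'\Lambda^{1+\kappa}).
\]
Since $L\Lambda^{1+\kappa}=n^{o(1)}$, independence gives $\Pi(\cA)\ge e^{-Sn^\eta}$. \qed

\subsection{An expansion with bounded integer coefficients}

Let $\varphi(y)=\prod_{i=1}^t\rho(1-|y_i|)$. For $j\ge0$, $v\in\Z^t\cap[-2^j,2^j]^t$ and multi-indices $k$ with $|k|<\beta$, put
\[
\psi_{j,v,k}(y)=2^{-j\beta}\varphi(2^jy-v)(2^jy-v)^k.
\]

\begin{lemma}\label{l:expand}
Let $g$ have $\mathcal C^\beta([-1,1]^t)$ norm at most $K_1$. There are an integer $B_0=B_0(\beta,t,K_1)$ and even integers $c_{j,v,k}\in[-2B_0,2B_0]$ such that, for all $J\ge0$,
\[
\sup_{[-1,1]^t}\Big|g-\sum_{j\le J}\sum_{v,k}c_{j,v,k}\psi_{j,v,k}\Big|\le C(\beta,t,K_1)\,2^{-J\beta}.
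\]
\end{lemma}

\begin{proof}
For a polynomial $P$ of degree below $\beta$, let $|P|_{j,v}$ be the largest modulus of its coefficients in the basis $2^{-j\beta}(2^jy-v)^k$. Let $P^*_{j,v}$ be the Taylor polynomial of $g$ at $2^{-j}v$. We arrange by induction that the partial sum up to level $j$ is
\begin{equation}\label{invariant}
\sum_v\varphi(2^jy-v)P_{j,v}(y),\qquad\text{with }|P_{j,v}-P^*_{j,v}|_{j,v}\le1.
\end{equation}
The functions $\varphi(2^jy-v)$ form a partition of unity on the cube, so \eqref{invariant} and Taylor's theorem give the error bound.

For $j=0$, round the Taylor coefficients to even integers. Assume \eqref{invariant} at level $j$. On the cube,
\[
\varphi(2^jy-v)=\sum_w\varphi(w/2-v)\,\varphi(2^{j+1}y-w).
\]
The partial sum therefore equals $\sum_w\varphi(2^{j+1}y-w)P'_w$, where $P'_w$ is a convex combination of the $P_{j,v}$ with $|w/2-v|_\infty<1$. For such $v$, the norms $|\cdot|_{j,v}$ and $|\cdot|_{j+1,w}$ are equivalent with uniform constants, and $|P^*_{j,v}-P^*_{j+1,w}|_{j+1,w}\le C$ by Taylor's theorem. Hence $|P^*_{j+1,w}-P'_w|_{j+1,w}\le C'$, with $C'$ not depending on $j$. Rounding the coefficients of this difference to even integers defines $c_{j+1,w,k}$ and restores \eqref{invariant}.
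\end{proof}

\subsection{Proof of Proposition \ref{p:comp}}

\emph{A description by signs.} Let $J=\lfloor\eta\log_2n\rfloor$ and $H=2^Jr\le1$. For $w\in\Z^t$, write $y\mapsto g(H(w+y))$ on $[-1,1]^t$ as its Taylor polynomial at zero plus $H^\beta g_w(y)$. The functions $g_w$ have uniformly bounded $\mathcal C^\beta$ norms.

Each Taylor coefficient is within $r^\beta$ of a sum $K_0\sum_{i\ge1}\pm2^{-i}$ with $O(\log n)$ terms. Expand $g_w$ up to level $J$ by Lemma \ref{l:expand}, and write each coefficient as a sum of $2B_0$ signs. We obtain functions $\Psi_1,\dots,\Psi_m$, not depending on $w$, and signs $b_{w,i}$ such that
\begin{equation}\label{signs}
\sup_{y\in[-1,1]^t}\Big|g(H(w+y))-\sum_{i=1}^mb_{w,i}\Psi_i(y)\Big|\lesssim r^\beta.
\end{equation}
The list consists of $O(\log n)$ bounded multiples of monomials and $2B_0$ copies of each $H^\beta\psi_{j,v,k}$ with $j\le J$. In particular, $m\lesssim n^{t\eta}$ and the $\Psi_i$ are uniformly bounded on the cube.

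\emph{Counting the signs that matter.} Let $E_w=\{y\in[-1,1]^t:H(w+y)\in E\}$. Call $w$ \emph{relevant} if $E_w\ne\emptyset$, and call $(w,i)$ relevant if $\Psi_i$ is nonzero at some point of $E_w$. For $r\le u\le1$, at most $5^t\cN(E,u)$ points of $u\Z^t$ lie within distance $u$ of $E$. So there are $O(H^{-s})$ relevant $w$.

If $\psi_{j,v,k}$ is nonzero at some point of $E_w$, then $H2^{-j}(2^jw+v)$ is within $H2^{-j}$ of $E$. Each such grid point arises from at most $3^t$ pairs $(w,v)$. Since $s>0$, the number of relevant pairs $(w,i)$ is
\[
\lesssim H^{-s}\log n+\sum_{j=0}^J(H2^{-j})^{-s}\lesssim r^{-s}(2^{-Js}\log n+1)\lesssim r^{-s}.
\]

The relevant $w$ satisfy $|w|_\infty\le M:=\lceil K_0/H\rceil+1$. The affine map
\[
\operatorname{key}(w)=1+\sum_{i=1}^t(w_i+M)(2M+1)^{i-1}
\]
sends them to distinct positive integers of size $n^{O(1)}$. Lemma \ref{l:memory} gives a circuit of size $O(r^{-s/2}n^{(t+1)\eta})$, which we call a memory. Once $O(r^{-s})$ signs are prescribed, it returns $b_{w,i}$ at $\operatorname{key}(w)$ for all relevant pairs.

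\emph{The circuit.} Let $z\in E$. For $e\in\{0,1\}^t$, choose $w^e\in e+2\Z^t$ nearest to $z/H$ in each coordinate, and put $y^e=z/H-w^e$. Then $y^e\in E_{w^e}$ and $\sum_e\varphi(y^e)=1$.

Apply Lemma \ref{l:arith} with a large $C_0$. We can compute $|y^e_k|=2T((z_k/H-e_k)/2)$ exactly, and hence each factor of $\varphi(y^e)$. We also compute $\hat y^e_k=2R((z_k/H-e_k)/2)\in[-1,1]$. Either $\hat y^e=y^e$, or $\varphi(y^e)\le2n^{-C_0}$.

For each $e$, feed $\operatorname{key}(z/H-\hat y^e)$ to a separate copy of the memory, obtaining $\hat b^e_i\in[-1,1]$. The circuit returns
\[
\sum_e\sum_{i=1}^m\hat b_i^e\,\varphi(y^e)\,\Psi_i(\hat y^e),
\]
where each term, a product of boundedly many computable factors, is evaluated with error at most $n^{-C_0}$. These products add $O(mn^\eta)$ to the size.

If $\hat y^e=y^e$, then $\hat b_i^e=b_{w^e,i}$ whenever $\Psi_i(y^e)\ne0$. By \eqref{signs}, the inner sum is then $\varphi(y^e)\{g(z)+O(r^\beta)\}$. Otherwise, both the inner sum and $\varphi(y^e)g(z)$ are $O(mn^{-C_0})$. The total error is therefore $O(r^\beta+mn^{-C_0})$, which is $O(r^\beta)$ for $C_0$ large enough. \qed

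\end{document}
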